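# Persistency of the Reformulation-Linearization Technique for Nonconvex Quadratic Programs, and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relaxation of a quadratic program is persistent if the constraints that are binding at any of its optimal solutions are all binding at some global minimizer. We prove that the first-level Reformulation-Linearization Technique (RLT) relaxation over a polytope is persistent for all quadratic objectives if and only if, in every two-dimensional face, any two consecutive angles sum to at least $\pi$. This carries a classical property of 0-1 programs over to continuous problems on boxes, zonotopes and many other regions. Where the condition fails, extended formulations cannot restore it. For the unit cube of even dimension $n\geqslant4$ with the single equation $\sum_k x_k=n/2$, restoring it by branching takes at least $2^{n/2}/n$ subproblems, and restoring it by a sufficiently small perturbation takes at least $2^{n/2}$ constraints. On boxes, persistency survives the addition of all linearized squares in one or two variables, but not in three. Finally, if a strengthening is persistent on boxes, is compatible with affine maps between them, and produces one convex envelope that RLT does not, then its exact bound is NP-hard to compute.

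**Key words:** Quadratic programming, reformulation-linearization technique, persistency, range reduction, normal fans, lower bounds.

## 1. Introduction

Let $f$ be a polynomial of degree at most two, not necessarily convex, and let $s_1,\dots,s_m$ be affine functions. We study the problem

$$\text{QP}:\quad \text{Minimize } f(x)\quad\text{subject to } x\in P=\{x\in\mathbb R^n: s_i(x)\geqslant0,\ i=1,\dots,m\},$$

where $P$ is bounded and has more than one point. Sherali and Tuncbilek (1995), cited below as ST, bound QP by a linear program, RLT-LP, which linearizes the products $s_is_j\geqslant0$. Their Proposition 3 shows that when a constraint is binding at a solution of RLT-LP, so are all its products. The relaxed solution then belongs entirely to a face of $P$. We ask when the search for a global minimizer may be confined to that face. Such a reduction, called *persistency*, lowers the dimension of the problem. It needs no incumbent, and it applies however large the relaxation gap may be.

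Persistency is well known for discrete problems. Nemhauser and Trotter (1975) proved it for the edge relaxation of the stable set problem, and Hammer, Hansen and Simeone (1984) for unconstrained quadratic 0-1 programs. Adams, Lassiter and Sherali (1998) gave sufficient conditions for RLT relaxations of 0-1 polynomial programs, and Shekhovtsov (2016) unified many such results through maps that never increase the objective. On the negative side, Rodríguez-Heck, Stickler, Walter and Weltge (2022) showed that, under three natural axioms, the edge relaxation is the only inexact persistent linear formulation of the stable set problem. For continuous problems, Qiu and Yıldırım (2023a, 2023b) described the instances on which RLT-LP is exact. We know of no earlier description of the feasible regions on which it is persistent.

In this paper we give that description, as a condition on the two-dimensional faces of $P$ (Proposition 1). The proof connects persistency with the locally convex normal fans that Leung and Reiner (2002) introduced to study toric varieties. We then examine three ways of repairing a region that violates the condition. Additional variables never help (Proposition 2). Branching and sufficiently small perturbations both require exponential size, already for a cube with one cardinality equation (Propositions 3 and 5).

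The last part concerns stronger relaxations on boxes. ST propose convex constraints along the coordinate axes (RLT-NLP) or along the eigenvectors of the objective (RLT-NLPE). We show that the first is persistent and the second is not. Proposition 7 explains why some dependence on coordinates must be expected of a tractable persistent relaxation that produces new convex envelopes.

## 2. The First-Level Relaxation (RLT-LP) and Persistency

We identify a solution $(\bar x,\bar w)$ with the linear functional $L$ on polynomials of degree at most two given by $L(1)=1$, $L(x_k)=\bar x_k$ and $L(x_kx_l)=\bar w_{kl}$. The relaxation is

$$\textbf{RLT-LP}:\quad\text{Minimize } L(f)\quad\text{subject to } L(s_is_j)\geqslant0,\quad 1\leqslant i\leqslant j\leqslant m.$$

A *factor* is any affine function that is nonnegative on $P$. Every face of $P$ is the zero set in $P$ of some factor. Faces are taken to be nonempty.

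By linear programming duality, the tightest lower and upper bound-factors of a nonconstant variable are nonnegative combinations of the $s_i$. Their sum is a positive constant, so by Farkas' lemma every factor is such a combination. Hence every feasible $L$ satisfies

$$L(ab)\geqslant0\quad\text{for all factors } a,b. \tag{1}$$

In particular, $\bar x\in P$, and the feasible set of RLT-LP is a polytope that depends only on $P$. Applying (1) to the factors $h$ and $M\pm p$, with $M$ large, gives

$$L(hp)=0\quad\text{for every affine } p \text{ and every factor } h \text{ with } h(\bar x)=0. \tag{2}$$

Also, if an affine map $T$ takes $P$ into a polytope $P'$, then (1) shows that the *image* $p\mapsto L(p\circ T)$ of $L$ is feasible for $P'$. These facts are essentially Propositions 1–4 of ST.

A relaxation is *persistent on $P$* if, for every $f$ and every optimal solution of the relaxation, the smallest face of $P$ containing $\bar x$ contains a global minimizer of QP. We call $P$ itself *persistent* if RLT-LP is persistent on it. A single point is persistent by convention.

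## 3. An Illustrative Example

The example in Section 3 of ST has as its feasible region the pentagon with vertices $(0,0)$, $(0,6)$, $(8,12)$, $(24,6)$ and $(24,0)$. None of its angles is acute, so Proposition 1 will show that it is persistent.

ST branch at $x_1=8$. The left subproblem has as its region the trapezoid with vertices $(0,0)$, $(0,6)$, $(8,12)$ and $(8,0)$. On this trapezoid, consider the objective

$$f(x)=x_2^2+\left(6+\tfrac34x_1-x_2\right)^2+(8-x_1).$$

Both squared expressions are factors, so every feasible $L$ has $L(f)\geqslant8-\bar x_1\geqslant0$. The feasible solution

$$(\bar x_1,\bar x_2,\bar w_{11},\bar w_{12},\bar w_{22})=(8,6,64,48,0)$$

has value zero. Thus $x_1\leqslant8$ is binding at every optimal solution of RLT-LP. However, $f\geqslant72$ on that edge, whereas $f(0,3)=26$.

The two angles at the ends of this edge sum to less than $\pi$. We now show that, in any dimension, this is the only obstruction.

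## 4. Characterization of the Persistent Polytopes

For $c\in\mathbb R^n$, the *optimal face* of $c$ is the set of minimizers of $c^tx$ over $P$. For a face $F$, define

$$N(F)=\{c:\text{the optimal face of } c \text{ contains } F\},$$

$$S(F)=\{c:\text{the optimal face of } c \text{ meets } F\}.$$

The normal cone $N(F)$ is convex and has dimension $n-\dim F$. The closed cone $S(F)$ is the union of the cones $N(v)$ over the vertices $v$ of $F$.

**PROPOSITION 1.** *The following are equivalent for a polytope $P$.*

*(a) $P$ is persistent.*

*(b) In every two-dimensional face of $P$, any two consecutive interior angles sum to at least $\pi$.*

*(c) $S(F)$ is convex for every face $F$ of $P$.*

*Proof.* (a) $\Rightarrow$ (b). Suppose that a two-dimensional face $G$ has an edge $E=[u,v]$ whose end angles sum to less than $\pi$. Let $a$ and $b$ be factors whose zero sets are the other edges of $G$ at $u$ and at $v$, respectively. Scale them so that $a(v)=b(u)=1$. Then $a+b=1$ on $E$, and so $a^2+b^2\geqslant1/2$ there.

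In the plane of $G$, the lines $a=0$ and $b=0$ meet on the same side of $E$ as $G$. Moving a short distance from the midpoint of $E$ toward their intersection gives a point $z\in G$ with $a(z)=b(z)<1/2$. Choose a factor $h$ with zero set $E$, scaled so that

$$f=a^2+b^2+h$$

satisfies $f(z)<1/2$. Then $E$ contains no global minimizer of $f$.

By (1), every feasible $L$ has $L(f)\geqslant h(\bar x)\geqslant0$. The solution $\bar x=(u+v)/2$, $\bar w_{kl}=(u_kv_l+u_lv_k)/2$ satisfies

$$L(pq)=\tfrac12\left[p(u)q(v)+p(v)q(u)\right]$$

for all affine $p,q$. It is therefore feasible, with $L(f)=0$. Hence every optimal solution has $\bar x\in E$, and (a) fails.

(b) $\Rightarrow$ (c). We use a local-to-global argument of the kind due to Tietze (1928). Write $S=S(F)$, and let $c\in S$ have an optimal face $G$ of dimension at most two. We first show that $S$ meets a small ball around $c$ in a convex set.

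For $c'$ near $c$, the minimizers of $c'$ over $P$ are its minimizers over $G$. Near $c$, therefore, $S$ coincides with the set of vectors whose minimum over $G$ is attained somewhere on $F\cap G$. If $F\cap G=G$, this set is the whole space. If $F\cap G$ is a vertex, it is a convex cone. In the remaining case, $G$ is a polygon and $F\cap G$ is an edge, with end angles $\alpha$ and $\beta$, say. The set then consists of the vectors whose projection parallel to the plane of $G$ lies in a sector of opening $(\pi-\alpha)+(\pi-\beta)\leqslant\pi$. It is again convex.

Let $U$ be the interior of $S$. It contains the interior of $N(v)$ for each vertex $v$ of $F$, and the relative interior of $N(E)$ for each edge $E$ of $F$. The union of these sets is dense in $S$, and it is connected because the graph of $F$ is connected. Hence $U$ is connected and dense in $S$.

Join two points of $U$ by a polygonal path in $U$ with corners $c_0,\dots,c_r$. The cones $N(G)$ with $\dim G\geqslant3$ have codimension at least three. After an arbitrarily small perturbation of the corners, none of the triangles $\operatorname{conv}\{c_0,c_j,c_{j+1}\}$ meets any of these cones.

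Let $c(t)$, $0\leqslant t\leqslant1$, traverse the path. The set of $t$ for which $[c_0,c(t)]\subset U$ is open and contains $0$. It is also closed. Indeed, at a limit point $t$ the segment lies in $S$ and has both ends in $U$. Suppose it has a first point $c$ outside $U$. In a ball around $c$ within which $S$ is convex, $c$ lies strictly between an interior point of $S$ and a point of $S$. This gives $c\in U$, a contradiction.

It follows that $[c_0,c_r]\subset U$. Since $S$ is closed and $U$ is dense in it, $S$ is convex.

(c) $\Rightarrow$ (a). Let $L$ be optimal with value $\gamma$, and let $F$ be the smallest face containing $\bar x$. Linear programming duality gives

$$f-\gamma=\sum_{i\leqslant j}\mu_{ij}s_is_j,\qquad \mu_{ij}\geqslant0,\qquad \mu_{ij}L(s_is_j)=0. \tag{3}$$

Let $x^*$ be a global minimizer, and let $I$ index the constraints that vanish somewhere on $F$. For $i\in I$, the gradient of $s_i$ lies in $S(F)$. By (c), every convex combination of these $s_i$ attains its minimum over $P$ on $F$. Thus, with $\lambda$ ranging over the unit simplex,

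$$\max_\lambda\ \min_{y\in F}\ \sum_{i\in I}\lambda_i\left[s_i(y)-s_i(x^*)\right]\leqslant0.$$

The minimax theorem yields a single point $y\in F$ such that

$$0\leqslant s_i(y)\leqslant s_i(x^*)\quad\text{for all } i\in I. \tag{4}$$

Consider a term of (3) with $\mu_{ij}>0$. If $i,j\in I$, then by (4) it is no larger at $y$ than at $x^*$. Otherwise, say $i\notin I$, and let $h$ be a factor with zero set $F$. The function $s_i+h$ is positive on $P$, so $s_i+h-\delta$ is a factor for some $\delta>0$. By (1), (2) and (3),

$$0=L\big((s_i+h)s_j\big)\geqslant\delta s_j(\bar x).$$

Hence $s_j$ vanishes at $\bar x$, and therefore on all of $F$. The term is then zero at $y$ and nonnegative at $x^*$. Summing over the terms gives $f(y)\leqslant f(x^*)$, so $y$ is a global minimizer. ∎

**REMARK 1.** Condition (b) holds for centrally symmetric polygons, and hence for all zonotopes, including boxes and permutahedra. It holds when no two-dimensional face has an acute angle, and it is preserved by Cartesian products. It fails whenever there is a triangular face. For simple polytopes, condition (c) restricted to facets is the local convexity of Leung and Reiner (2002), who showed that non-acute polytopes have this property.

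**REMARK 2.** The last part of the proof uses only the face $F$ at hand. On an arbitrary polytope, the reduction to the smallest face $F$ containing $\bar x$ is therefore valid whenever that one set $S(F)$ is convex.

We shall repeatedly use the following consequence of (c):

$$\text{if factors } a,b \text{ each vanish somewhere on a face } F,\ \text{then } \min_F(a+b)=\min_P(a+b). \tag{5}$$

## 5. Lower Bounds for Persistent Reformulations

We now ask whether a region violating (b) can be reformulated so as to satisfy it. Our test case, for even $n\geqslant4$, is

$$H_n=\Big\{x\in[0,1]^n:\ \sum_{k=1}^n x_k=n/2\Big\}.$$

It has $\binom n{n/2}$ vertices, all binary and each with $n^2/4$ neighbors. Its two-dimensional faces are triangles.

### 5.1. Additional Variables

An extended formulation can strictly improve the RLT bound (Qiu and Yıldırım, 2023b). It cannot create persistency, whatever its size.

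**PROPOSITION 2.** *Every affine image of a persistent polytope is persistent.*

*Proof.* Let $P=T(K)$, where $K$ is persistent and $T(y)=By+p$. For a face $F$ of $P$, the set $F'=K\cap T^{-1}(F)$ is a face of $K$, and $S(F)=\{c:B^tc\in S(F')\}$. This set is convex, so Proposition 1 applies. ∎

### 5.2. Branching

The next bound allows arbitrary branching hyperplanes, overlapping subproblems and any number of constraints in each. By Proposition 2, it also allows each subproblem its own additional variables.

**PROPOSITION 3.** *Let $\beta_n=\binom n{n/2}2^{-n/2}\geqslant2^{n/2}/n$. Any family of persistent polytopes that lie in $H_n$ and cover its vertices has at least $\beta_n$ members. Some such family has at most $\lceil n\beta_n\rceil$ members.*

*Proof.* Let $K\subseteq H_n$ be persistent, and let $X$ be its set of binary points. For the lower bound, it suffices to prove $|X|\leqslant2^{n/2}$.

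We first show that $X$ contains the coordinatewise majority of any $u,v,z\in X$. (This step is related to the observation of Leung and Reiner that locally convex fans are flag.) Define

$$h_{uv}(x)=\sum_{k:\,u_k=v_k=0}x_k+\sum_{k:\,u_k=v_k=1}(1-x_k),$$

and define $h_{uz}$ and $h_{vz}$ likewise. These are factors of $K$. The face $F$ on which $h_{vz}$ vanishes contains $v$ and $z$, so $h_{uv}$ and $h_{uz}$ each vanish somewhere on $F$. Their sum vanishes at $u$. By (5), all three factors vanish at a common point of $K$. That point is the majority of $u,v,z$.

Now let $k$ be a coordinate that is not constant on $X$. Choose $u,v\in X$ with $u_k\ne v_k$ so that the set $D$ of coordinates in which they differ is as small as possible. Their coordinate sums are equal, so $|D|\geqslant2$.

For any $z\in X$, the majority of $u,v,z$ agrees with $u$ and $v$ outside $D$, and with $z$ on $D$. It differs in coordinate $k$ from one of $u,v$. By minimality it differs from that point on all of $D$. Hence every $z\in X$ agrees on $D$ either with $u$ or with $v$.

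Call two nonconstant coordinates equivalent if they are equal throughout $X$ or complementary throughout $X$. We have shown that every class has at least two members. A point of $X$ is determined by one coordinate from each class, so $|X|\leqslant2^{n/2}$.

For the upper bound, split the coordinates into $n/2$ pairs uniformly at random, and impose $x_k+x_l=1$ on each pair. This gives a cube in $H_n$ with $2^{n/2}$ binary vertices. By symmetry, it contains a given vertex of $H_n$ with probability $1/\beta_n$. After $\lceil n\beta_n\rceil$ independent choices, the expected number of uncovered vertices is at most $2^ne^{-n}<1$. ∎

### 5.3. Perturbation

Every polytope $P$ is a limit of persistent ones. If $Z$ is the zonotope generated by the edges of $P$, then $P+\delta Z$ has the same normal cones as $Z$ for all $\delta>0$, and so satisfies (c). For $H_n$, the zonotope is a permutahedron, with $2^n-2$ facets. To show that exponentially many facets are necessary, we need a rigidity property of edges.

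**PROPOSITION 4.** *Let $E=[u,v]$ be an edge of a persistent polytope $K$. Let $A$ and $B$ be facets with $A\cap E=\{u\}$ and $B\cap E=\{v\}$. Then every $c\in S(A)\cap S(B)$ has two minimizers over $K$ that differ by $v-u$.*

*Proof.* Take factors $a,b$ with zero sets $A,B$, scaled so that $a(v)=b(u)=1$. Then $a+b=1$ on $E$, and (5) gives $\min_K(a+b)=1$. In particular, $A$ and $B$ are disjoint.

The cone $W=S(A)\cap S(B)$ is convex. It has empty interior, since none of its members has a unique minimizer. It contains $N(E)$, so its span is the hyperplane orthogonal to $v-u$.

The normal cones of faces of dimension at least two, and of edges not parallel to $E$, meet this hyperplane in sets of lower dimension. Hence, for a dense set of $c\in W$, the optimal face is an edge $E'=[u',v']$ parallel to $E$, with $u'\in A$ and $v'\in B$.

The function $a+b$ is constant on $E'$, and by (5) this constant is 1. Therefore $a(v')-a(u')=1=a(v)-a(u)$, which gives $v'-u'=v-u$. The set of vectors having two minimizers that differ by $v-u$ is closed, so it contains all of $W$. ∎

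**PROPOSITION 5.** *Let $P$ have $\nu$ edges, and suppose that no two-dimensional face of $P$ has two parallel edges. There is an $\varepsilon>0$, depending on $P$, with the following property. If an affine image of a persistent polytope with $r$ facets is within Hausdorff distance $\varepsilon$ of $P$, then $\binom r2\geqslant\nu$. For $P=H_n$, this gives $r\geqslant2^{n/2}$.*

*Proof.* For each edge $e$ of $P$, choose $c_e$ in the relative interior of $N(e)$. A generic choice has two properties:

- If $e$ and $e'$ are not parallel, then $c_{e'}$ is not orthogonal to $e$.
- If they are parallel, then $[c_e,c_{e'}]$ misses every $N(G)$ with $\dim G\geqslant3$. These cones have codimension at least two in the hyperplane orthogonal to $e$.

We claim that, for $e\ne e'$, some vector in $[c_e,c_{e'}]$ has a unique minimizer over $P$. In the first case, any point sufficiently close to $c_e$, other than $c_e$, will do. In the second case, the segment leaves $N(e)$ at a vector whose optimal face is a polygon $G\supset e$. Just beyond that vector, the optimal face is the face of $G$ opposite to $e$. It is a vertex, since $G$ has no other edge parallel to $e$.

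Suppose the proposition is false. Then, for some fixed $r$ with $\binom r2<\nu$, there are persistent polytopes $K_j$ with $r$ facets and affine images $P_j=T_j(K_j)$ converging to $P$. We regard linear objectives on $P_j$ as objectives on $K_j$ through $T_j$.

Fix an edge $e=[p,q]$ of $P$, of length $|e|$. For small $\delta>0$, the objectives $c_e\pm\delta(q-p)$ are uniquely minimized over $P$ at the two ends of $e$. Let $\delta_j\to0$ so slowly that, for large $j$, the minimizers over $P_j$ of the two objectives $c_e\pm\delta_j(q-p)$ are at least $|e|/2$ apart.

As the objective moves along the segment between these two vectors, successive optimal faces of $K_j$ intersect. Hence there is a simple edge path in $K_j$, from a minimizer of one objective to a minimizer of the other, each edge of which is optimal for some objective on the segment. Since $K_j$ has at most $2^r$ edges, the path contains an edge $E_{j,e}$ whose image has length at least $|e|2^{-r-1}$. Let $c_{j,e}$ be an objective on the segment for which this edge is optimal. Then $c_{j,e}\to c_e$.

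Assign to each $E_{j,e}$ a pair of facets as in Proposition 4. Such facets exist because each vertex is an intersection of facets. Since $\binom r2<\nu$, two edges $e\ne e'$ of $P$ receive the same pair $\{A,B\}$. After passing to a subsequence, $e$ and $e'$ do not depend on $j$.

Both $c_{j,e}$ and $c_{j,e'}$ lie in the convex cone $S(A)\cap S(B)$. By Proposition 4, every objective between them has two minimizers over $P_j$ that are at least $|e|2^{-r-1}$ apart. In the limit, no vector in $[c_e,c_{e'}]$ has a unique minimizer over $P$. This contradicts the claim.

For $H_n$, we obtain $r^2\geqslant2\nu=\binom n{n/2}n^2/4\geqslant2^n$. ∎

## 6. Enhancements of the Relaxation

### 6.1. Convex Constraints: RLT-NLP and RLT-NLPE

Let **RLT-NLP$_r$** be RLT-LP together with $L(p^2)\geqslant0$ for all affine $p$ involving at most $r$ variables. For $r=1$, these constraints read $\bar w_{kk}\geqslant\bar x_k^2$, and we obtain the relaxation RLT-NLP of ST. For $r=2$, they include the squared differences of bound-factors mentioned in their Remark 3. In that case even interior values can be fixed.

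**PROPOSITION 6.** *Let $P$ be a box with nonempty interior, and let $L$ be optimal for RLT-NLP$_r$, where $r\in\{1,2\}$. If $r=1$, let $Z$ index the coordinates of $\bar x$ that are at a bound. If $r=2$, let $Z=\{k:\bar w_{kk}=\bar x_k^2\}$. Then some global minimizer has $x_k=\bar x_k$ for all $k\in Z$. In particular, both relaxations are persistent on boxes.*

*Proof.* By (2), $Z$ contains all coordinates at a bound in both cases. For $k\in Z$ and affine $p$, we have $L((x_k-\bar x_k)p)=0$. This follows from (2) when $r=1$, and from the Cauchy–Schwarz inequality on each pair of variables when $r=2$. Let $\rho$ be the map that replaces $x_k$ by $\bar x_k$ for all $k\in Z$. It follows that $L(g\circ\rho)=L(g)$ for every quadratic $g$.

The added constraints amount to finitely many semidefinite constraints, and integration against the uniform distribution on $P$ is strictly feasible. By conic duality, $f-L(f)$ is a finite sum of terms $\tau$ with $L(\tau)=0$. Each term is a nonnegative multiple of a product of two bound-factors, or a square in at most $r$ variables.

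Suppose that $\tau$ involves a variable indexed by $Z$. We show that $\tau\circ\rho$ is identically zero, using $L(\tau\circ\rho)=0$. This is clear if $\tau\circ\rho$ is constant. Otherwise it depends on a single variable $x_l$ with $l\notin Z$, and there are two cases.

If $\tau$ is a product, then $\tau\circ\rho$ is a positive multiple of a bound-factor of $x_l$. Since $\bar x_l$ is not at a bound, $L(\tau\circ\rho)>0$. If $\tau$ is a square, then $r=2$ and $\tau\circ\rho=(\alpha x_l+\beta)^2$ with $\alpha\ne0$, so $L(\tau\circ\rho)\geqslant\alpha^2(\bar w_{ll}-\bar x_l^2)>0$. Both cases are impossible.

All terms are nonnegative on $P$, and $\rho$ either annihilates a term or leaves it unchanged. Hence $f(\rho(x))\leqslant f(x)$ on $P$. Applying $\rho$ to a global minimizer proves the result. ∎

**REMARK 3.** RLT-NLPE imposes the convex constraints along the eigenvectors of the objective. It is not persistent on $[0,1]^4$. Consider

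$$f=\sum_{k=0}^3x_k(1-x_k)+\left(\tfrac12x_0+x_1+x_2+x_3-\tfrac32\right)^2+\tfrac18x_0 .$$

Its quadratic part has matrix $dd^t-I$, where $d=(\frac12,1,1,1)^t$ spans an eigenspace. Thus RLT-NLPE implies $L(f)\geqslant\bar x_0/8$.

Set $\bar x_0=0$ and all $\bar w_{0k}=0$. For distinct $k,l\geqslant1$, set $\bar x_k=\bar w_{kk}=1/2$ and $\bar w_{kl}=1/8$. This solution satisfies the RLT constraints, has $\bar w-\bar x\bar x^t$ positive semidefinite, and has value zero. Hence every optimal solution has $\bar x_0=0$. On that facet $f$ is affine in each variable and has minimum $1/4$, whereas $f(1,1,0,0)=1/8$.

The same example applies to RLT-LP with the full semidefinite constraint. For RLT-NLP$_3$, add a variable $x_4\in[0,1]$ and replace the square by

$$(x_1+x_2-2x_4)^2+\left(\tfrac12x_0+x_3+2x_4-\tfrac32\right)^2 .$$

The relaxed solution extends through $x_4=(x_1+x_2)/2$, and the true minimum on $x_0=0$ remains positive. Persistency fails once the coefficient $1/8$ is replaced by a positive number below that minimum.

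**REMARK 4.** The objective used to prove (a) $\Rightarrow$ (b) is convex, but the obstruction also occurs for bilinear objectives and survives the constraints of RLT-NLP. With $a,b,h,z,E$ as in that proof, consider on $P\times[0,1]^2$

$$f=a\,(y_1+y_2)+b\,(2-y_1-y_2)+y_1y_2+(1-y_1)(1-y_2)+h .$$

On the cube $E\times[0,1]^2$, this function is multilinear in $a,y_1,y_2$. At binary values it counts the equal pairs among them, so $f\geqslant1$ there. For small $h$, however, $f(z,1,0)<1$. In the coordinates $a,y_1,y_2$, take all first and diagonal second moments equal to $1/2$, and all cross moments zero. The image of this solution is feasible for RLT-NLP and has the optimal value zero.

### 6.2. Invariant Enhancements

ST prove that RLT-LP is invariant under affine transformations, and they note that RLT-NLP is not. They also describe the aim of RLT as approximating the convex envelope of the objective. We now relate these two observations.

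A *scheme* assigns to each cube $[0,1]^n$ a compact convex set $R_n$ of RLT-feasible functionals containing all point evaluations. Its bound for $f$ is $\min\{L(f):L\in R_n\}$. It is *invariant* if, for every affine map from $[0,1]^n$ into $[0,1]^{n'}$, the image of $R_n$ lies in $R_{n'}$. It *convexifies* a quadratic $q$ if its bound is exact for $q+c^tx$ for every $c$, that is, if it produces the convex envelope of $q$ over the cube.

**PROPOSITION 7.** *Suppose that an invariant scheme is persistent on all cubes and convexifies some quadratic that RLT-LP does not. Then it is NP-hard to decide whether its bound for a given quadratic with integer coefficients is zero.*

*Proof.* Call $g$ *certified* if its bound is nonnegative. Certified quadratics are nonnegative on the cube and include all products of two factors. They are closed under sums, positive scaling and affine substitutions between cubes.

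Let $q$ be the given quadratic, with diagonal coefficients $q_{kk}$. Fix some variables at zero, and let $g$ be nonnegative on the resulting face and differ there from $q$ by an affine function. Then $g$ is certified. Indeed, extend $g$ as $q$ plus an affine function, and add a large multiple of the sum of the fixed variables. The result is nonnegative on the cube, hence certified, and we restrict it to the face.

*Step 1.* We construct a certified integer quadratic whose zeros are binary and project onto the set $\{(x,y,z)\in\{0,1\}^3:z=xy\}$.

Suppose first that some $q_{kk}>0$. Restricting to an edge certifies $(x_k-\frac12)^2$, and invariance then certifies the square of every affine function. We take

$$g=(x+y-2z-t)^2+x(1-x)+y(1-y)+z(1-z)+t(1-t).$$

Suppose next that all $q_{kk}\leqslant0$, and consider the graph of the nonzero cross terms of $q$. We recall why some cycle has an odd number of positive coefficients (compare Boland et al., 2017). If none does, then by Harary's (1953) balance theorem we can complement variables so that all cross coefficients are nonpositive. Given an RLT-feasible $L$, choose $\theta$ uniformly in $[0,1]$ and let $X_k$ be the indicator of $\theta\leqslant\bar x_k$. Then $\mathbb EX=\bar x$ and $\mathbb EX_kX_l=\min\{\bar x_k,\bar x_l\}\geqslant\bar w_{kl}$. Hence $\mathbb Eq(X)\leqslant L(q)$, and RLT-LP convexifies $q$, contrary to assumption.

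A shortest such cycle has no chord. Fix all variables outside it at zero. After complementing, relabeling and scaling by the smallest absolute coefficient on the cycle, the cross terms are

$$x_1x_r-\sum_{k=1}^{r-1}\alpha_kx_kx_{k+1},\qquad \alpha_k\geqslant1,\quad r\geqslant3.$$

The following function has the same quadratic part as this restriction of $q$:

$$x_1x_r-x_2+\alpha_1x_2(1-x_1)+\sum_{k=2}^{r-1}\alpha_kx_k(1-x_{k+1})+\sum_{k=1}^r|q_{kk}|\,x_k(1-x_k).$$

It is nonnegative at binary points, because if $x_2=1$ and $x_1x_r=0$, one of the terms weighted by an $\alpha_k$ is at least 1. It is concave in each variable, so it is nonnegative on the cube, and hence certified.

Substitute $x_1=x$, $x_r=y$ and $x_2=\dots=x_{r-1}=z$, and add products of bound-factors. For all large integers $M$, this certifies

$$g=xy-z+M\left[z(2-x-y)+x(1-x)+y(1-y)+z(1-z)\right],$$

a version of the penalty of Rosenberg (1975). Choose $M$ so that $M-1$ also works. Then a zero of $g$ must annihilate the bracket, so the zeros are exactly the binary points with $z=xy$.

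*Step 2.* Take a Boolean circuit of AND gates and negations. Represent negation by $x\mapsto1-x$, and let $\Phi$ be the sum of one copy of $g$ for each AND gate. The zeros of $\Phi$ correspond to the correct evaluations of the circuit. Let $o$ be the output literal, and put $f=\Phi+(1-o)$. This function is certified, so its bound is zero if the circuit is satisfiable.

Suppose that the circuit is unsatisfiable and that nevertheless $L(f)=0$ for some feasible $L$. The true minimum $\mu$ of $f$ is positive. Add a variable $x_0$ and consider the certified function

$$f'=\Phi+(1-x_0)(1-o)+\tfrac12\mu x_0 .$$

The image of $L$ on the facet $x_0=0$ has value zero and is therefore optimal. By persistency, $f'$ has a global minimizer on this facet, so its minimum is $\mu$. But $x_0=1$, together with any correct evaluation, gives the value $\mu/2$. This is a contradiction.

Thus the bound for $f$ is zero exactly when the circuit is satisfiable. ∎

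**REMARK 5.** For fixed $d\geqslant3$, the RLT relaxation using products of up to $d$ bound-factors is an invariant linear program of polynomial size. It convexifies $x_1x_2+x_1x_3+x_2x_3$, which RLT-LP does not. Hence it cannot be persistent on all cubes unless P = NP. RLT-NLP convexifies $x_1^2$ and is persistent on boxes, but it escapes Proposition 7 because it is not invariant.

## 7. Conclusions

The binding-constraint property in Proposition 3 of ST extends to a statement about global minimizers on exactly those polytopes whose two-dimensional faces satisfy the angle condition. On these regions, and on boxes for RLT-NLP, all constraints that are binding at the relaxed optimum may be imposed as equations before any branching. One cardinality equation can already put this reduction beyond the reach of extended formulations and of subexponential branching.

Two questions remain open. Proposition 5 gives no estimate of $\varepsilon$, and we do not know whether its exponential bound for $H_n$ holds at an inverse polynomial distance. Also, our characterization requires persistency for all quadratic objectives, and we have not determined the polytopes on which it holds for concave objectives alone.
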